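# The Dependence Kept by Discrete States: A Sharp Limit for Quantizing the Normalized Cross Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The Functional Maximal Correlation Algorithm (FMCA) of Hu and Príncipe uses $K$ real outputs to capture the truncated Total Statistical Dependence (TSD) $T_K$ of two random processes (r.p.). This paper determines how much of $T_K$ survives when the outputs are discrete states. We assume that the Normalized Cross Density (NCD) operator is compact and that $T_K$ is finite. For every such pair, the best $K$-state encoders keep $\frac12\sum_{k=2}^K\log(1/h_k)$ nats up to an error $O(K)$, where the $h_k$ are the multiway Cheeger constants of the cross density. The proof rests on a two-sided determinantal inequality for partitions of connected graphs, which needs no spectral gap. Together with Li's higher-order Cheeger inequality, it shows that the worst-case value, given $T_K$, is
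$$\Big[\tfrac12T_K-\tfrac{K-1}{4}\log\log K\Big]_+\pm O(K).$$
A pair of white Gaussian processes shows that neither coefficient can be improved, even with $O(K)$ randomized states and with one process left unquantized.

## 1. Introduction

A learning system that has found the structure shared by two r.p. is often asked to report it as a few discrete states. Hu and Príncipe (2022) describe this structure by the NCD eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. At its global optimum, their algorithm with $K$ real outputs attains
$$T_K=-\frac12\sum_{k=2}^K\log(1-\lambda_k),$$
a population counterpart of the kernel generalized variance (Bach and Jordan, 2002). For Markov chain aggregation they then turn the outputs into hard or soft states. Their optimality theorem does not cover the dependence carried by those states.

We show how far the theorem can be extended to discrete states. Three lines of earlier work are closest.

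**Quantized maximal correlation.** For $K=2$, the question is answered up to an additive constant by Cheeger's inequality (Lawler and Sokal, 1988), whose square root halves a logarithm. Drach et al. (2026) give upper bounds on the correlation between two quantized variables. These results concern the single eigenvalue $\lambda_2$.

**Higher-order Cheeger inequalities.** Let $h_k$ be the least escape probability that $k$ disjoint sets can all achieve under the cross density. Lee et al. (2014) proved $h_k=O(k^2)\sqrt{1-\lambda_k}$. They and Louis et al. (2012) obtained a factor $\sqrt{\log k}$ for a constant fraction of the $k$ sets. Li (2026) proved the sharp bound $h_k=O(\sqrt{(1-\lambda_k)\log(k+1)})$, and reports that Lau obtained it independently.

Applied at order $K$, these inequalities see only the weakest mode $\lambda_K$. Applied at every order, they give unrelated families of sets, whose overlay can have exponentially many cells. TSD requires one partition that serves all modes.

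**Partitions and coarsening.** Oveis Gharan and Trevisan (2014) turn $K$ disjoint sets into a partition into expanders when there is a gap between $h_K$ and $h_{K+1}$. The conductance grows by a factor $K$, and they show that this is necessary. Spectral coarsening (Loukas, 2019) controls several eigenvalues of an aggregated graph, with an error that depends on the contractions made.

This paper shows that the determinant, unlike the worst cell, loses only an absolute constant per state. In every connected graph, the least determinant of a $K$-state aggregation equals the product of the Cheeger constants of orders $2,\dots,K$, up to a factor $C^{K}$. Section 2 defines the quantities, and Section 3 proves this inequality (Theorem 10). Section 4 uses it, for a compact NCD with $\lambda_2<1$, to find the dependence kept by discrete states for each pair (Theorem 11) and in the worst case (Theorem 13). Table 1 summarizes the comparison.

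*Table 1: Comparison with related results.*

| Result | Output | Quantity controlled | Guarantee |
|---|---|---|---|
| Drach et al. (2026) | quantizers | maximal correlation | upper bounds |
| Li (2026) | $K$ disjoint sets | worst conductance | sharp in $\lambda_K$ |
| Oveis Gharan and Trevisan (2014) | $K$ states, given a gap | worst conductance | at most $Kh_K$ |
| This paper | $K$ states, no gap | product over all modes | $h_2\cdots h_K$ within $C^{\pm K}$ |

## 2. Measuring the Dependence Kept by Discrete States

Let $\mathbf x$ and $\mathbf u$ be r.p. of finite length. Let $\mathbf x'$ be a copy of $\mathbf x$ that is conditionally independent of it given $\mathbf u$. The law of $(\mathbf x,\mathbf x')$ is the cross density. The NCD eigenvalues are those of $\mathcal Tf(x)=\mathbb E[f(\mathbf x')\mid\mathbf x=x]$, padded with zeros if necessary.

**Standing assumption.** The operator $\mathcal T$ is compact and $\lambda_2<1$.

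We omit $\lambda_1$ from $T_K$ and do not clip the other eigenvalues. Logarithms are natural, and $[y]_+=\max(y,0)$.

**Definition 1** (Discrete TSD). For $M\ge K\ge2$, let
$$D_K=\sup_{a,b}T_K\big(a(\mathbf x),b(\mathbf u)\big),\qquad D^+_{K,M}=\sup_{p(z|x)}T_K(\mathbf z,\mathbf u).$$
Here $a$ and $b$ are measurable maps with at most $K$ values each. The state $\mathbf z\in\{1,\dots,M\}$ is sampled from $p(z|\mathbf x)$ with independent randomness.

The numbers $\sqrt{\lambda_k}$ are the singular values of $f\mapsto\mathbb E[f(\mathbf x)|\mathbf u]$. Encoding either process composes this operator with a contraction, so it cannot increase any $\lambda_k$. Hence $0\le D_K\le D^+_{K,M}\le T_K$. Our guarantees concern $D_K$, and our impossibility results concern the more permissive $D^+_{K,M}$.

**Definition 2** (Escape constants). Let
$$h_k=\inf_{A_1,\dots,A_k}\ \max_j\ \mathbb P(\mathbf x'\notin A_j\mid\mathbf x\in A_j),\qquad H_K=\frac12\sum_{k=2}^K\log\frac1{h_k}.$$
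The infimum is over disjoint sets of positive probability. If there are no $k$ such sets, put $h_k=1$.

Testing $I-\mathcal T$ on the span of the indicators of the $A_j$ gives the easy Cheeger bound $1-\lambda_k\le2h_k$. Thus $H_K$ is finite.

## 3. Aggregating a graph at all scales with one partition

### 3.1 The determinant of a partition

Let $V$ be a finite set with positive masses $\pi$ that sum to one. Let $w$ be symmetric nonnegative weights that make $V$ connected. For $A\subseteq V$, define the boundary and, if $A\ne\emptyset$, the conductance:
$$\partial A=\sum_{x\in A,\,y\notin A}w(x,y),\qquad\varphi(A)=\frac{\partial A}{\pi(A)}.$$
Checking one edge at a time gives the standard inequality
$$\partial(A\setminus B)+\partial(B\setminus A)\le\partial A+\partial B.\tag{1}$$
Let $\varphi_k$ be the minimum of $\max_j\varphi(A_j)$ over $k$ disjoint nonempty sets. For a partition $\mathcal P$, let $\varphi_k(\mathcal P)\ge\varphi_k$ be the same minimum over unions of cells.

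Suppose $\mathcal P$ has $n$ cells. Restrict the energy $\mathcal E(f)=\sum_{\{x,y\}}w(x,y)(f(x)-f(y))^2$ to functions that are constant on cells. Write $0=\mu_1(\mathcal P)<\mu_2(\mathcal P)\le\dots\le\mu_n(\mathcal P)$ for its eigenvalues in $L^2(\pi)$. For disjoint sets we have $\mathcal E(\sum_j\alpha_j1_{A_j})\le2\sum_j\alpha_j^2\,\partial A_j$, so
$$\mu_k(\mathcal P)\le2\varphi_k(\mathcal P).\tag{2}$$
By the matrix-tree theorem,
$$\Delta(\mathcal P):=\prod_{k=2}^n\mu_k(\mathcal P)=\frac{\tau(\mathcal P)}{\prod_{S\in\mathcal P}\pi(S)},$$
where $\tau(\mathcal P)$ is the weighted number of spanning trees of the aggregated graph.

We will compare $\Delta$ with $\prod_k\varphi_k$. The following example, a version of Example 1.10 of Oveis Gharan and Trevisan (2014), shows that this cannot be done factor by factor.

**Example 3.** Take a star with $K\ge2$ leaves, uniform masses, and edge weights $1/(K(K+1))$. The leaves give $\varphi_K\le1/K$. A partition into $K$ cells merges exactly two vertices, so the cell containing the center has conductance at least $(K-1)/(2K)\ge1/4$. Thus every such partition has $\mu_K(\mathcal P)\ge K\varphi_K/4$.

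**Definition 4** (Tree partition). A tree partition is a partition together with any tree whose nodes are its cells. For a tree edge $e$, let $c_e$ be the boundary of the union of the cells on one side of $e$. The cost is
$$\Psi=\frac{\prod_ec_e}{\prod_S\pi(S)}.$$
Let $\Psi_k$ be the least cost with $k$ cells, so that $\Psi_1=1$.

The trees play the role of the cut trees of Gomory and Hu (1961).

### 3.2 The best determinant is the product of the Cheeger constants

The argument has four parts.

1. **Lemma 5:** The determinant can be replaced by the cost of a tree partition.
2. **Lemma 6:** That cost is bounded below by the product of the Cheeger constants.
3. **Lemmas 7 and 8:** A set of low conductance either splits in two or contains a core, and an optimal tree partition has a cell for every core. The number of sets that split telescopes over scales.
4. **Lemma 9:** The cells still missing at the last scale can be added together.

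**Lemma 5** (Determinants and trees). *For a partition $\mathcal P$ with $n$ cells, the least cost over all trees on $\mathcal P$ lies between $\Delta(\mathcal P)$ and $2^{n-1}\Delta(\mathcal P)$.*

**Proof.** Root any tree, and let $A_e$ be the side of $e$ away from the root. The functions $1_{A_e}$ are obtained from the indicators of the non-root cells by a unitriangular matrix. Their Gram determinant under $\mathcal E$ is therefore $\tau=\tau(\mathcal P)$. Hadamard's inequality gives $\tau\le\prod_ec_e$.

Conversely, we find a tree with $\prod_ec_e\le2^{n-1}\tau$ by induction on $n$. The case $n=1$ is trivial. Let $w_{ij}$ be the weight between cells $i$ and $j$, let $d_i$ be the boundary of cell $i$, and let $\tau_{ij}$ be the tree count after these two cells are merged. Counting each spanning tree once per edge gives the identity of Foster (1949),
$$\sum_{i<j}w_{ij}\tau_{ij}=(n-1)\tau.$$
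We also have
$$\sum_{i<j}\frac{w_{ij}}{\min(d_i,d_j)}\ge\frac12\sum_{i<j}w_{ij}\Big(\frac1{d_i}+\frac1{d_j}\Big)=\frac n2.$$
Hence some pair satisfies $\min(d_i,d_j)\,\tau_{ij}\le2\tau$.

Merge this pair and take the tree given by induction. Then split off the cell with the smaller boundary as a leaf attached to the other cell. The old values $c_e$ are unchanged, and the new one is $\min(d_i,d_j)$. ∎

Ok and Thomassen (2017) give a related bound for spanning trees of graphs with prescribed edge connectivity.

**Lemma 6** (Lower bound on the cost). *Every tree on a partition $\mathcal P$ with $n$ cells has*
$$\Psi\ge8^{-(n-1)}\prod_{k=2}^n\varphi_k(\mathcal P).$$

The proof is in Appendix A.

For the upper bound, let $N(t)$ be the largest number of disjoint nonempty sets of conductance at most $t$. Call a nonempty set $B$ a *$t$-core* if $\varphi(B)<t/2$ and
$$\partial(B\setminus R)\ge\partial B+t\,\pi(R)\quad\text{for all }R\subseteq B\text{ with }\pi(R)\le\pi(B)/2.\tag{3}$$
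Cores are relatives of the backbone sets of Oveis Gharan and Trevisan (2014) and of the trimmed expanders of Saranurak and Wang (2019).

**Lemma 7** (Splitting or trimming). *For every $t>0$, there are at least $2N(t/6)-N(3t)$ disjoint $t$-cores.*

**Proof.** Let $\varphi(A)\le t/6$. Choose $B\subseteq A$ to minimize $\partial B+t\pi(B)$ subject to $\pi(B)\ge\pi(A)/3$, and put $Q=A\setminus B$. Comparison with $A$ gives
$$\partial B\le\partial A+t\pi(Q)\le t\big(\pi(A)/6+\pi(Q)\big).$$

Suppose $\pi(Q)\ge\pi(A)/6$. Then $\partial B\le\frac56t\pi(A)\le\frac52t\pi(B)$ and $\partial Q\le\partial A+\partial B\le3t\pi(Q)$. So $A$ splits into two sets of conductance at most $3t$.

Otherwise $\pi(B)>\frac56\pi(A)$, and so $\partial B<\frac13t\pi(A)<\frac25t\pi(B)$. Each set $B\setminus R$ in (3) has mass greater than $\pi(A)/3$, so the minimality of $B$ gives (3). Thus $B$ is a $t$-core.

Apply this to $N(t/6)$ disjoint sets. If $I$ of them yield cores, then $N(3t)\ge I+2(N(t/6)-I)$, which is the claim. ∎

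**Lemma 8** (One cell for every core). *Fix $K\le|V|$ and $t>0$. Let $k$ maximize $t^{k-1}/\Psi_k$ over $1\le k\le K$. If $k<K$, there are at most $k$ disjoint $t$-cores.*

**Proof.** Take a tree partition with $k$ cells and cost $\Psi_k$. Contracting a tree edge $e$ between cells $S$ and $S'$ divides the cost by $c_e(1/\pi(S)+1/\pi(S'))$. By the choice of $k$, this factor is at most $t$. Hence
$$c_e<t\,\pi(S)\quad\text{for both endpoints }S\text{ of }e.\tag{4}$$

Suppose there are $k+1$ disjoint cores. At most one of them holds more than half the mass of any given cell. So some core $B$ holds at most half of every cell.

Root the tree at a centroid $S_0$ for the node weights $\pi(B\cap S)$. For each edge $e$, let $A_e$ be the side away from the root, and let $S_e$ be the endpoint on that side. The centroid property gives $\pi(A_e\cap B)\le\pi(B)/2$. By (1), (3) and (4),
$$\partial(A_e\setminus B)\le c_e+\partial B-\partial(B\setminus A_e)\le c_e-t\,\pi(A_e\cap B)\le c_e\,\frac{\pi(S_e\setminus B)}{\pi(S_e)}.$$

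Now remove $B$ from every cell and attach it as a new leaf at $S_0$. No cell becomes empty. In the expression
$$\Psi=\frac1{\pi(S_0)}\prod_e\frac{c_e}{\pi(S_e)},$$
no old edge factor increases, the root factor at most doubles, and the new edge contributes $\varphi(B)$. Therefore $\Psi_{k+1}\le2\varphi(B)\Psi_k<t\Psi_k$. This contradicts the choice of $k$. ∎

**Lemma 9** (Completion). *For $2\le K\le|V|$ and $1\le k\le K$,*
$$\Psi_K\le110^{K-1}\varphi_K^{K-k}\,\Psi_k.$$

The proof is in Appendix B. We can now combine the lemmas.

**Theorem 10** (Determinantal Cheeger inequality). *For every connected weighted graph with positive masses summing to one, and every $2\le K\le|V|$,*
$$16^{-(K-1)}\prod_{k=2}^K\varphi_k\ \le\ \min_{|\mathcal P|=K}\Delta(\mathcal P)\ \le\ 36000^{K-1}\prod_{k=2}^K\varphi_k.$$
*Moreover, every partition $\mathcal P$ with $n\ge K$ cells satisfies*
$$\prod_{k=2}^K\mu_k(\mathcal P)\ge32^{-(n-1)}\prod_{k=2}^K\varphi_k.\tag{5}$$

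**Proof.** Lemmas 5 and 6 give $\Delta(\mathcal P)\ge16^{-(n-1)}\prod_{k=2}^n\varphi_k(\mathcal P)$. Taking $n=K$ proves the lower bound. Using (2) to cancel the factors with $k>K$ proves (5).

For the upper bound, define
$$F(t)=\max_{1\le k\le K}\log\big(t^{k-1}/\Psi_k\big),\qquad t_*=\varphi_K/3.$$
The function $F$ is continuous and vanishes for small $t$. It is piecewise linear in $\log t$ with slope $k(t)-1$, where $k(t)$ is a maximizer. For $t<t_*$,
$$k(t)-1\ge2\big(N(t/6)-1\big)-\big(N(3t)-1\big).\tag{6}$$
If $k(t)<K$, this follows from Lemmas 7 and 8. If $k(t)=K$, it follows from $N(t/6)\le N(3t)<K$.

We have $N(s)\ge j$ exactly when $\varphi_j\le s$. Hence, for $0<\gamma\le3$,
$$\int_0^{t_*}\big(N(\gamma t)-1\big)\frac{dt}t=\sum_{j=2}^K\Big[\log\frac{\gamma t_*}{\varphi_j}\Big]_+.$$
Integrating (6) gives
$$F(t_*)\ge\sum_{j=2}^K\Big(2\log\frac{\varphi_K}{18\varphi_j}-\log\frac{\varphi_K}{\varphi_j}\Big)=\sum_{j=2}^K\log\frac{\varphi_K}{324\,\varphi_j}.$$
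Put $k=k(t_*)$. Since $t_*\le\varphi_K$, we obtain $\varphi_K^{K-k}\Psi_k\le324^{K-1}\prod_{j=2}^K\varphi_j$. Lemmas 9 and 5 finish the proof, because $110\cdot324<36000$. ∎

## 4. The limit of FMCA with discrete outputs

### 4.1 The escape constants determine the discrete TSD

**Theorem 11** (Value for each pair). *Under the standing assumption, for all $M\ge K\ge2$,*
$$H_K-7K\ \le\ D_K\ \le\ D^+_{K,M}\ \le\ H_K+3M.$$

**Proof.** *Lower bound.* Let $m\le K$ be the largest number for which $\mathbf x$ has $m$ disjoint sets of positive probability. Then $H_K=H_m$, and we may assume $m\ge2$. For each $2\le k\le m$, choose $k$ disjoint sets with escape probabilities at most $2h_k$.

For each chosen set $A$, put $p_A(u)=\mathbb P(\mathbf x\in A|u)$ and $A^\circ=\{u:p_A(u)>1/2\}$. Disjoint sets $A$ have disjoint partners $A^\circ$.

Form a bipartite graph. Its vertices are the atoms of positive probability generated by the sets $A$ on one side, and by the sets $A^\circ$ on the other. A vertex has half its probability as mass, and an edge has half its joint probability as weight. The graph is connected because $\lambda_2<1$.

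The vertex set corresponding to $A\sqcup A^\circ$ has mass at least $\frac12\mathbb P(\mathbf x\in A)$. Its boundary is
$$\tfrac12\mathbb E\min(p_A,1-p_A)\le\mathbb E\,p_A(1-p_A)=\mathbb P(\mathbf x\in A,\ \mathbf x'\notin A).$$
Hence $\varphi_k\le4h_k$. Theorem 10 gives a partition $\mathcal P$ with $m$ cells and $\Delta(\mathcal P)\le144000^{m-1}\prod_{k=2}^mh_k$. Let $a(\mathbf x)$ and $b(\mathbf u)$ be the cells containing the atoms of $\mathbf x$ and $\mathbf u$.

We claim that
$$1-\lambda_k\big(a(\mathbf x),b(\mathbf u)\big)\le2\mu_k(\mathcal P).\tag{7}$$
Write $\mu=\mu_k(\mathcal P)$. The claim is trivial unless $\mu<1$. For a function $f$ on cells, put $f_a=f(a(\mathbf x))$ and $f_b=f(b(\mathbf u))$. Then
$$\|f\|^2=\tfrac12\big(\|f_a\|^2+\|f_b\|^2\big),\qquad\mathcal E(f)=\tfrac12\|f_a-f_b\|^2.$$
On the span of the first $k$ eigenfunctions of $\mathcal P$, it follows that
$$\mathbb E f_af_b=\|f\|^2-\mathcal E(f)\ge(1-\mu)\|f\|^2\ge(1-\mu)\|f_a\|\,\|f_b\|.$$
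In particular, $f_a$ and $f_b$ are nonzero whenever $f$ is. Thus $\|\mathbb E[f_a|b(\mathbf u)]\|\ge(1-\mu)\|f_a\|$ on a $k$-dimensional space of functions $f_a$. So the $k$-th eigenvalue of the encoded pair is at least $(1-\mu)^2\ge1-2\mu$, which proves (7).

Multiplying (7) over $k$ gives $D_K\ge H_K-\frac{m-1}2\log288000\ge H_K-7K$.

*Upper bound.* Let $\mathbf z$ take $n\le M$ values with positive probability. We may assume $n\ge2$. Sample $\mathbf z'$ from $p(z|\mathbf x')$ with fresh randomness. Consider the graph on the states with masses $p(z)$ and weights $p(z,z')$. The eigenvalues of its partition into single states are $1-\lambda_k(\mathbf z,\mathbf u)$, so the graph is connected.

We claim that $h_k\le4\varphi_k$ for $2\le k\le n$. Since $h_k\le1$, assume $\varphi_k\le1/4$. Take $k$ disjoint sets of states, each of conductance at most $\varphi_k$. For one such set $Z$, put $f(x)=\mathbb P(\mathbf z\in Z|x)$ and $A_s=\{f>s\}$. Then
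$$\int_{1/2}^1\mathbb P(\mathbf x\in A_s,\ \mathbf x'\notin A_s)\,ds\le\mathbb E[f(\mathbf x)-f(\mathbf x')]_+\le\mathbb Ef(\mathbf x)\big(1-f(\mathbf x')\big)\le\varphi_k\,\mathbb Ef,$$
$$\int_{1/2}^1\mathbb P(\mathbf x\in A_s)\,ds\ge\mathbb Ef^2-\tfrac12\mathbb Ef\ge\mathbb Ef(\mathbf x)f(\mathbf x')-\tfrac12\mathbb Ef\ge\tfrac14\mathbb Ef.$$
So some $A_s$ with $s>1/2$ has positive probability and escape probability at most $4\varphi_k$. The $k$ functions $f$ sum to at most one, so the $k$ resulting sets are disjoint. This proves the claim.

Apply (5) at order $\min(K,n)$, and recall that every term of $H_K$ is nonnegative. We obtain $T_K(\mathbf z,\mathbf u)\le H_K+\frac{n-1}2\log128\le H_K+3M$. ∎

### 4.2 Discrete states keep one half of TSD in the worst case

It remains to compare $H_K$ with $T_K$. In one direction we use the following known result.

**Higher-order Cheeger inequality** (Li, 2026, Theorem 1.1). *There is an absolute constant $C_0$ such that every finite weighted graph, with loops allowed and with masses equal to its positive degrees, satisfies $\varphi_k\le C_0\sqrt{\mu_k\log(k+1)}$ for $k\le|V|$. Here $\mu_k$ is the $k$-th smallest eigenvalue of the normalized Laplacian.*

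In the other direction we use Gaussian noise. Noise operators are the known extremal examples for such inequalities (Louis et al., 2012; Lee et al., 2014). We need an estimate that is uniform in the noise level, and we prove it in Appendix C.

**Lemma 12** (Gaussian escape constants). *Let the pairs $(\mathbf x(t),\mathbf u(t))$ be independent over $t$ and jointly Gaussian, with standard marginals and correlation $\sqrt\lambda$, where $0\le\lambda<1$. For every length and every $k\ge2$,*
$$h_k\ge\tfrac1{17}\min\Big\{1,\sqrt{(1-\lambda)\log k}\Big\}.$$

**Theorem 13** (The one-half law). *For $K\ge2$, put*
$$L_K(T)=\Big[\frac T2-\frac{K-1}4\log\log K\Big]_+.$$

*(i) There is an absolute constant $C$ such that every pair satisfying the standing assumption has $D_K\ge L_K(T_K)-CK$.*

*(ii) For every $T\ge0$, there is a jointly Gaussian pair of length $K-1$ that satisfies the standing assumption, has $T_K=T$, and obeys*
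$$D^+_{K,M}\le L_K(T)+5M\qquad\text{for all }M\ge K.$$

**Proof.** (i) Take $C_0\ge1$. We first check that
$$h_k\le C_0\sqrt{(1-\lambda_k)\log(k+1)}\qquad(k\ge2).\tag{8}$$
This is trivial if $\lambda_k=0$. Otherwise, approximate the first $k$ eigenfunctions of $\mathcal T$ in $L^2$ by simple functions, and aggregate the cross density over the atoms they generate. The resulting finite graph has $\varphi_k\ge h_k$. By the min-max principle, it also has $\mu_k\le1-\lambda_k+o(1)$ as the approximation improves. Li's inequality then gives (8).

Take logarithms in (8), use $\log(k+1)\le2\log K$, and sum over $2\le k\le K$. The result is
$$H_K\ge\tfrac12T_K-\tfrac{K-1}4\log\log K-O(K).$$
Theorem 11 and $D_K\ge0$ prove (i).

(ii) Use the pair of Lemma 12 with length $K-1$ and $1-\lambda=\exp(-2T/(K-1))$. The Hermite polynomials of total degree $j$ are eigenfunctions with eigenvalue $\lambda^j$. Thus $\mathcal T$ is compact, $\lambda_2=\dots=\lambda_K=\lambda<1$, and $T_K=T$. By Lemma 12,
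$$H_K\le\frac K2\log17+\sum_{k=2}^K\Big[\frac T{2(K-1)}-\frac14\log\log k\Big]_+\le\frac K2\log17+L_K(T)+\frac14\sum_{k=2}^K\log\frac{\log K}{\log k}.$$
Each term of the last sum is at most $\log(K/k)/\log2$, and $\sum_{k\le K}\log(K/k)\le K$. Hence $H_K\le L_K(T)+2K$. Theorem 11 completes the proof. ∎

Li's inequality is used only in part (i). The bound of Lee et al. (2014) would give $D_K\ge\frac12T_K-O(K\log K)$, which already has the coefficient $\frac12$.

### 4.3 Markov chain aggregation

Take $\mathbf x$ and $\mathbf u$ to be consecutive steps of a chain, and suppose that they satisfy the standing assumption. The chain need not be reversible.

**Hard states.** By Theorem 13, one can group the origins into $K$ states and the destinations into $K$ states so that the aggregated transitions keep at least $L_K(T_K)-O(K)$ nats. The two groupings may differ. For fixed $K$ and $T_K\to\infty$, the worst-case fraction $D_K/T_K$ tends to exactly $\frac12$. No fixed number of extra states changes this limit.

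**Soft states.** By Theorem 11, sampling one of $K$ states from a softmax layer gains at most $10K$ nats over the best hard states, for every such chain. This statement concerns the sampled state. The softmax vector itself is a real feature and is not subject to the bound.

**Many modes.** The second term of $L_K$ can cancel the first. For $K\ge3$ and $T=\frac{K-1}2\log\log K$, the Gaussian pair has $D^+_{K,K}\le5K$. The fraction of $T_K$ that $K$ states keep then tends to zero as $K$ grows, although $\lambda_2=\dots=\lambda_K\to1$.

## 5. Conclusion and Discussion

For a compact NCD with $\lambda_2<1$, real features and discrete states are governed by different sequences. The eigenvalues determine what $K$ real outputs capture, and the escape constants determine what $K$ states capture, up to $O(K)$ nats. In the worst case, the states keep half of TSD, less $\frac14\log\log K$ per mode. Both coefficients are optimal for any method that produces $K$ states.

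The results are population statements, and they are informative when the dependence per mode exceeds an absolute constant. We have not optimized the constants. The partition in Theorem 10 comes from an extremal argument, and we do not claim that k-means or gradient training finds it. Whether a partition within a factor $C^K$ of the best determinant can be found efficiently is left open.

## Appendix A. Proof of the lower bound on the cost

We prove Lemma 6 by ordering the cells with isolating cuts, a device of Dahlhaus et al. (1994), and comparing these cuts with the tree.

**Proof.** Start with the list of all $n$ cells, and suppose that $k\ge2$ remain. For each listed cell $S$, consider the unions of cells that contain $S$ and no other listed cell. Let $A_S$ be one with least boundary, and minimal under inclusion among these.

For distinct listed cells $S$ and $S'$, the sets $A_S\setminus A_{S'}$ and $A_{S'}\setminus A_S$ are candidates for $S$ and $S'$ respectively. By (1), both have least boundary. Minimality then shows that $A_S$ and $A_{S'}$ are disjoint.

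Some listed $S$ therefore has $\varphi(A_S)\ge\varphi_k(\mathcal P)$. Name it $S_k$, put $\kappa_k=\partial A_S$, and remove it from the list. Name the last cell $S_1$. Since $\pi(S_1)\le1$,
$$\prod_{k=2}^n\kappa_k\ge\prod_{k=2}^n\varphi_k(\mathcal P)\prod_{k=1}^n\pi(S_k).\tag{9}$$
By construction, $\kappa_k$ is the least boundary of a union of cells that contains $S_k$ and none of $S_1,\dots,S_{k-1}$.

Round each $c_e$ up to the nearest integer power of two, $\hat c_e\le2c_e$. For a power of two $s$, delete the tree edges with $\hat c_e\le s$, and call the components $s$-clusters. For $k\ge2$, let $s_k$ be the least $s$ for which $S_k$ has the smallest index in its $s$-cluster. Counting the $s$-clusters in two ways gives
$$\#\{k\ge2:s_k\le s\}=\#\{e:\hat c_e\le s\}\quad\text{for every }s.$$
Hence $\prod_ks_k=\prod_e\hat c_e$.

The $s_k$-cluster of $S_k$ is a candidate for $\kappa_k$. Its boundary is at most the sum of $\hat c_e$ over the tree edges that leave it, because every graph edge leaving the cluster is separated by one of those tree edges. The cells with $s_k=s$ lie in distinct $s$-clusters, and each deleted edge leaves two clusters. Therefore
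$$\sum_{k=2}^n\frac{\kappa_k}{s_k}\le\sum_s\frac2s\sum_{e:\,\hat c_e\le s}\hat c_e=4(n-1).$$
The inequality of arithmetic and geometric means gives $\prod_k\kappa_k\le4^{n-1}\prod_ks_k\le8^{n-1}\prod_ec_e$. Together with (9), this proves the lemma. ∎

## Appendix B. Proof of the completion lemma

We prove Lemma 9. The random cutting of the tree is the level-shifting device familiar from Klein et al. (1993).

**Proof.** Take a tree partition of cost $\Psi_k$ with cells $S_1,\dots,S_k$. Take also $K$ disjoint sets of conductance at most $\varphi_K$.

*Choosing the sets.* Draw one point from each cell, independently and proportionally to $\pi$. These $k$ points miss at least $K-k$ of the sets. Some fixed family $\mathcal B$ of $K-k$ sets is therefore missed with probability at least $1/\binom Kk$. That is,
$$\prod_{j=1}^k\frac{\pi(S_j\setminus\bigcup\mathcal B)}{\pi(S_j)}\ge\binom Kk^{-1}\ge2^{-(K-1)}.\tag{10}$$

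*A tree metric.* Give tree edge $e$ length $1/c_e$, and let $d$ be the resulting distance. For a map $r$ from $V$ to the tree nodes, let $c_e(r)$ be the weight of the pairs whose images are separated by $e$. Then
$$\sum_{\{x,y\}}w(x,y)\,d(r(x),r(y))=\sum_e\frac{c_e(r)}{c_e}.\tag{11}$$
Let $q$ map each point to its cell. For $r=q$, both sides equal $k-1$. Let $\varepsilon_B$ be the contribution of the pairs inside $B$ to the left side in this case. Then $\sum_{B\in\mathcal B}\varepsilon_B\le k-1$.

*Shrinking each set.* Fix $B\in\mathcal B$, and put $\ell_B=1/(\varphi_K\pi(B))$. Root the tree and draw $\xi$ uniformly from $[0,\ell_B)$. Delete each edge whose endpoints have different values of $\lfloor(\text{depth}+\xi)/\ell_B\rfloor$, where depth is the distance from the root.

An edge is deleted with probability at most its length divided by $\ell_B$. Every node lies within distance $\ell_B$ of the top node of its component. The components divide $B$ into pieces, and the expected sum of the boundaries of the pieces is at most
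$$\partial B+2\varepsilon_B/\ell_B\le\varphi_K\,\pi(B)(1+2\varepsilon_B).$$
For some $\xi$, there is thus a nonempty piece $B'$ with
$$\varphi(B')\le\varphi_K(1+2\varepsilon_B),\qquad\text{and hence}\qquad\ell_B\,\partial B'\le1+2\varepsilon_B.\tag{12}$$
Let $v_B$ be the top node of its component.

*Attaching the pieces.* Remove all the sets $B'$ from the old cells, and attach each $B'$ as a new leaf at $v_B$. By (10), no old cell becomes empty, so there are $K$ cells. The old edges now have values $c_e(r)$, where $r=v_B$ on each $B'$ and $r=q$ elsewhere.

In (11), a pair inside one $B'$ now contributes zero. For any other pair, the distance grows by at most $\ell_B$ for each endpoint that lies in a set $B'$. By (12),
$$\sum_e\Big(\frac{c_e(r)}{c_e}-1\Big)\le\sum_B\ell_B\,\partial B'\le(K-k)+2(k-1).$$

Since $y\le\exp(y-1)$, the product of the old edge values grows by a factor of at most $\exp(K-k+2(k-1))$. The new leaves contribute $\prod_B\varphi(B')\le\varphi_K^{K-k}\exp(2(k-1))$. By (10), the product of the old masses shrinks by a factor of at most $2^{K-1}$. Altogether,
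$$\Psi_K\le2^{K-1}\exp\big(4(K-1)\big)\,\varphi_K^{K-k}\,\Psi_k,$$
and $2\exp(4)<110$. ∎

## Appendix C. The Gaussian escape constants

We prove Lemma 12 by combining the rotation argument of Kindler and O'Donnell (2012) with hypercontractivity (Nelson, 1973). The latter states, in particular, that standard Gaussian vectors $\mathbf y,\mathbf y'$ with coordinatewise correlation $r\in[0,1]$ satisfy
$$\mathbb P(\mathbf y\in A,\ \mathbf y'\in A)\le\mathbb P(\mathbf y\in A)^{2/(1+r)}.$$

**Proof.** Among $k$ disjoint sets, some set $A$ has probability $p\le1/k$. For independent standard Gaussian vectors $\mathbf g_1,\mathbf g_2$, put
$$\mathbf y_\alpha=\mathbf g_1\cos\alpha+\mathbf g_2\sin\alpha,\qquad\delta(\alpha)=\mathbb P(\mathbf y_0\in A,\ \mathbf y_\alpha\notin A).$$
The pair $(\mathbf x,\mathbf x')$ has the law of $(\mathbf y_0,\mathbf y_\theta)$, where $\theta=\arccos\lambda\in[\sqrt{1-\lambda},\pi/2]$. A union bound along $\mathbf y_0,\mathbf y_\theta,\dots,\mathbf y_{n\theta}$ gives $\delta(n\theta)\le n\,\delta(\theta)$.

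Put $\alpha_0=1/(2\sqrt{\log k})$ and $n=\lceil\alpha_0/\theta\rceil$. Then $n\le\max(1,2\alpha_0/\theta)$. Since $2\alpha_0<\pi/2$, we have $\alpha_0\le n\theta\le\pi/2$. Also,
$$\frac2{1+\cos n\theta}=1+\tan^2\frac{n\theta}2\ge1+\frac{\alpha_0^2}4.$$
Hypercontractivity now gives
$$\frac{\delta(n\theta)}p\ge1-p^{\alpha_0^2/4}\ge1-\exp(-1/16)>\frac1{17}.$$
The escape probability of $A$ is therefore
$$\frac{\delta(\theta)}p\ge\frac1{17n}\ge\frac1{17}\min\big\{1,\theta\sqrt{\log k}\big\}.$$
Since $\theta\ge\sqrt{1-\lambda}$, the lemma follows. ∎
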